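# Kendall's tau and the structure of hierarchical Archimedean copulas without nesting conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agglomerative clustering of Kendall's taus has been justified for hierarchical Archimedean copulas (HACs) under a sufficient nesting condition, which makes the taus increase from the root towards the leaves. We determine what remains of this ordering in an arbitrary HAC. If a fork $w$ with $m$ children lies below a fork $v$, then $\tau_w\ge\tau_v-(1-\tau_v)/(2m-3)$, and the constant is sharp. This follows from an inequality for Kendall distributions that needs no nesting, smoothness or tail condition. Given the exact Kendall correlation matrix of any HAC, single linkage with collapsing of ties returns a contraction of the true tree. A fork with $m$ children is lost only if its Kendall distribution is within $L^1$ distance $O(1/m)$ of that of the fork absorbing it, and no method based on the matrix can improve this order. Even in binary trees, the number of lost forks on a branch that are at least $\varepsilon$ away from their parents is bounded in terms of $\varepsilon$ alone. We also characterize the Kendall correlation matrices of two-level HACs with a non-negative root tau. Finally, for every $\tau\in(0,1)$, we construct HACs with two arbitrarily large sectors that have Kendall's tau $\tau$ within and $-\tau$ between the sectors.

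**Keywords:** structure determination, Kendall's tau, Kendall distribution, nesting condition, Archimedean copula

**MSC:** 62H05, 62H20, 62H30

## 1 Introduction

A hierarchical, or nested, Archimedean copula (HAC) is built by substituting Archimedean copulas (ACs) into one another along a tree [10, p. 87]. The tree is called the *structure*, and its inner nodes are called *forks*. Not every substitution gives a copula. It is therefore customary to impose a *sufficient nesting condition*, either that of [10, 13] or the weaker one of [21].

In [19], the structure is shown to be determined by the bivariate margins. In [22], it is estimated by comparing the Kendall distributions of pairs of variables, and [20] develops likelihood ratio tests for collapsing forks in parametric models. The approaches in [3, 4, 18] summarize each pair by a single number, such as Kendall's tau, and apply agglomerative clustering. An estimator of this kind performed best in the simulation study [23].

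A justification of tau-clustering was given by Górecki, Hofert and Holeňa [5]. They show that the sufficient nesting condition forces $\tau_v\le\tau_w$ whenever a fork $w$ lies below a fork $v$. They deduce that clustering recovers every binary structure with distinct taus, and leave two cases with tied taus open. Conversely, all non-negative taus ordered in this way are attained by a HAC [7, Proposition 9].

The nesting conditions are not necessary, however [9, Section 2], and the ordering can fail without them. An example is the copula $u_0\max(u_1+u_2-1,0)$. A fork may also have the same tau as its parent and a different generator, which makes it invisible in the Kendall correlation matrix. This raises the question of whether tau-clustering is justified by the HAC model itself or only by the additional condition.

This work answers the question quantitatively. We prove that, in every HAC,

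$$\tau_w\ \ge\ \tau_v-\frac{1-\tau_v}{2m-3}\tag{1}$$

whenever a fork $w$ with $m$ children lies below $v$. If $v$ carries the independence copula, this is the bound $\tau\ge-1/(2m-3)$ of McNeil and Nešlehová [14] for $m$-dimensional ACs. The underlying result, Theorem 1, is stronger in two respects. It compares entire Kendall distributions, and it bounds the sum of the violations along a branch, which makes it informative for binary trees. Theorem 2 then identifies the output of single linkage for every HAC and bounds the information that is lost. Both open problems of [5] are settled as a corollary.

We also show that, for two-level HACs with a non-negative root tau, (1) is the only restriction on the taus, apart from boundary cases. Thus the ordering of the taus is nearly forced when forks have many children. In contrast, the near absence of negative dependence in high dimensions turns out to be caused by the nesting conditions.

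Section 2 fixes notation and Section 3 states the clustering algorithm. The main theorems are proved in Section 4. Section 5 treats sharpness and attainability, Section 6 discusses consequences and limitations, and Section 7 concludes.

## 2 Hierarchical Archimedean Copulas

Let $\mathbb I=[0,1]$. A *generator* is a continuous non-increasing function $\psi:[0,\infty]\to\mathbb I$ with $\psi(0)=1$ and $\psi(\infty)=0$ that is strictly decreasing up to its first zero $\psi^{-1}(0)\in(0,\infty]$. The function

$$C_\psi(u_1,\dots,u_m)=\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_m))$$

is a copula if and only if $\psi$ is *$m$-monotone*, that is, $(-1)^{m-2}\psi^{(m-2)}$ exists on $(0,\infty)$ and is non-negative, non-increasing and convex [14]. The Clayton generator $\chi_\theta(t)=(1+\theta t)_+^{-1/\theta}$, with $\chi_0(t)=e^{-t}$, is $m$-monotone exactly for $\theta\ge-1/(m-1)$. Its Kendall's tau is $\theta/(\theta+2)$.

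Throughout, first derivatives are right derivatives. The *Kendall distribution* $K_\psi$ of a convex generator is the distribution function of $C_\psi(U_1,U_2)$ for $(U_1,U_2)\sim C_\psi$. It determines $C_\psi$, and

$$K_\psi(\psi(t))=\psi(t)-t\psi'(t)\ \text{ for almost all } t\in(0,\psi^{-1}(0)),\qquad \tau(\psi)=3-4\int_0^1K_\psi(u)\,du;\tag{2}$$

see [2] and [16, Sections 4.3 and 5.1]. In particular, $\tau(\psi)<1$.

**Definition 1.** Consider a rooted tree with leaves $1,\dots,d$ in which each fork $v$ has $m_v\ge2$ children and carries a generator $\psi_v$. Given $\boldsymbol u\in\mathbb I^d$, assign $u_i$ to the leaf $i$. Assign to each fork $v$ the result of applying $C_{\psi_v}$ to the numbers assigned to its children. If the number assigned to the root is a copula as a function of $\boldsymbol u$, this copula is called a *HAC*.

No further assumption is made unless stated. As in [5], ${\uparrow}(v)$ is the parent of $v$, and ${\Uparrow}(v)$, ${\Downarrow}(v)$ and ${\downarrow}(v)$ are its sets of ancestors, descendant forks and descendant leaves. The sets ${\downarrow}(v)$ are the *clusters* of the structure. Forks lie *on one branch* if they are totally ordered by ancestry.

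Setting arguments equal to one shows that the $(i,j)$ margin of a HAC is $C_{\psi_v}$, where $v$ is the youngest common ancestor of $i$ and $j$. Hence all generators of a HAC are convex. Write $\tau_v=\tau(\psi_v)$ and $K_v=K_{\psi_v}$. The *Kendall correlation matrix* $(\tau_{ij})$ has a unit diagonal, and $\tau_{ij}=\tau_v$ for $i,j,v$ as above.

**Definition 2.** For forks $v$ and $w$, define the *deficit* and the *distance*

$$\Delta(v,w)=4\int_0^1(K_w-K_v)_+\,du,\qquad \delta(v,w)=4\int_0^1|K_w-K_v|\,du .$$

The distance satisfies the triangle inequality and vanishes only if the two forks carry the same bivariate AC. By (2),

$$\tau_v-\tau_w\le\Delta(v,w),\qquad \delta(v,w)=2\Delta(v,w)+\tau_w-\tau_v.\tag{3}$$

Put $f=-\psi_v'$, $c=\psi_v^{-1}(0)$ and $G=\psi_w^{-1}\circ\psi_v$. Since $-\psi_w'(G(y))=f(y)/G'(y)$, the substitution $u=\psi_v(y)$ gives

$$1-\tau_v=4\int_0^c yf(y)^2\,dy,\qquad \Delta(v,w)=4\int_0^c\Big(\frac{G(y)}{G'(y)}-y\Big)_+f(y)^2\,dy.\tag{4}$$

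The sufficient nesting condition (s.n.c.) of [21], used in [5], requires $\psi_v$ to be $\#{\downarrow}(v)$-monotone and $(\psi_v^{-1}\circ\psi_w)'$ to be $\#{\downarrow}(w)$-monotone for every child fork $w$ of $v$. Then $G$ is convex with $G(0)=0$, so that $G(y)\le yG'(y)$. The s.n.c. therefore implies

$$\Delta({\uparrow}(w),w)=0\quad\text{for every non-root fork } w.\tag{5}$$

## 3 Structure determination

An *aggregation function* is a symmetric function $g$ of finitely many arguments in $[-1,1]$ such that $g(x,\dots,x)=x$. The maximum, the minimum and the average give single, complete and average linkage. The following is the algorithm of [5], together with the collapsing step considered there.

**Algorithm 1.** Tau-clustering with collapsing

```
Input: a Kendall correlation matrix (τ_ij), an aggregation function g

  1. I := {{1}, ..., {d}}
  while I has more than one element do
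    2. choose distinct A, B in I that maximize g((τ_ij), i in A, j in B),
       breaking ties arbitrarily
    3. create a fork A ∪ B with children A and B; call the maximum its value
    4. replace A and B in I by A ∪ B
  end while
  5. contract every edge that joins two forks of equal value

Output: the resulting tree
```

**Definition 3.** A fork $w$ of a HAC is a *record* if $\tau_w>\tau_v$ for all $v\in{\Uparrow}(w)$. In particular, the root is a record. Any other fork is called *lost*, and is said to be *absorbed* by its nearest record ancestor.

If $w$ is absorbed by $v$, then $v$ is the highest ancestor of $w$ with maximal tau, and $\tau_w\le\tau_v$.

## 4 Justification of tau-clustering for arbitrary HACs

Three auxiliary lemmas precede the main inequality. Their idea is to condition on a variable outside a cluster. This shifts the argument of the outer generator, so that a constraint at one point becomes a constraint on the whole tail of that generator.

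A function is said to have a second derivative at a point if its right derivative is differentiable there. Convex functions have one almost everywhere (a.e.). Write

$$R[H]=\frac{HH''}{(H')^2}.$$

For a generator, this is the cross-ratio function of Oakes [17].

Given convex generators $\psi,\psi_1,\psi_2,\dots$, put $c=\psi^{-1}(0)$ and, on $(0,c)$,

$$G_j=\psi_j^{-1}\circ\psi,\qquad\kappa_j=-G_j''/G_j'.$$

The changes between the coordinates $y$, $\psi(y)$ and $G_j(y)$ are locally Lipschitz in both directions, so they preserve null sets. As $G_j'=\psi'/(\psi_j'\circ G_j)>0$, the function $\kappa_j$ exists a.e. If $\kappa_j(y)$ and $H''(y)$ exist and $H'(y)<0$, the chain rule gives

$$R[H\circ G_j^{-1}](G_j(y))=R[H](y)-\kappa_j(y)\frac{H(y)}{|H'(y)|}.\tag{6}$$

**Definition 4.** A continuous function $h:\mathbb I\to[0,\infty)$ with $h(0)=0$ is *admissible* for a copula $D$ if $h\circ D$ assigns non-negative volume to every box.

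**Remark 1.** The identity is admissible for every copula. If $h$ is admissible for $D$, it is non-decreasing and admissible for every margin of $D$. Suppose that $C_\psi$ is a bivariate margin, and put $H=h\circ\psi$. The box $[\psi(s+a),\psi(s)]\times[\psi(a),1]$ has volume $H(s)-2H(s+a)+H(s+2a)$, so $H$ is convex. Since $H(\infty)=0$, its derivative is negative wherever $H$ is positive.

Fix a smooth probability density $\eta$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere.

**Lemma 1.** *Let $h$ be admissible for a copula of the form $C_\psi(u_0,D(\boldsymbol u))$, where $D$ is a copula. For $\varepsilon>0$, put*

$$H=h\circ\psi,\qquad H_\varepsilon(y)=\int_0^1H(y+\varepsilon s)\eta(s)\,ds,\qquad p=-H_\varepsilon'.$$

*Then $p$ is smooth on $[0,\infty)$ and positive exactly where $H$ is. With $p(\infty)=0$, the function $h_x(u)=p(x+\psi^{-1}(u))$ is admissible for $D$ for every $x\ge0$.*

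*Proof.* The function $H_\varepsilon$ is smooth and convex, decreases to zero, and is positive exactly where $H$ is. This proves the assertions about $p$ and shows that $h_x$ is continuous with $h_x(0)=0$.

We have $h(C_\psi(\psi(x),u))=H(x+\psi^{-1}(u))$. Considering boxes whose first side is $[\psi(x+a),\psi(x)]$, we see that

$$u\mapsto H(x+\psi^{-1}(u))-H(x+a+\psi^{-1}(u))$$

is admissible for $D$ for all $x\ge0$ and $a>0$. Averaging over $x$ gives the same statement for $H_\varepsilon$. Now divide by $a$ and let $a\downarrow0$. □

**Lemma 2.** *Let $n\ge1$, and suppose that*

$$D(u_1,\dots,u_{n+1})=C_{\psi_1}(u_1,C_{\psi_2}(u_2,\dots,C_{\psi_n}(u_n,u_{n+1})\dots))\tag{7}$$

*is a copula. The generators need not be distinct.*

*(a) If $h$ is admissible for $D$, then for a.e. $u$ with $h(u)>0$,*

$$\max_{1\le j\le n}R[h\circ\psi_j](\psi_j^{-1}(u))\ge1-\frac1n.$$

*(b) In the setting of Lemma 1, put $F=p^{1/n}$. For a.e. $y\in(0,c)$, with the constant $\kappa=\min_j\kappa_j(y)$, the function $-F'-\kappa F$ is non-increasing and non-negative on the interval $J_y=\{z\ge y:p(z)>0\}$.*

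*Proof.* For $n=1$, part (a) is the convexity in Remark 1. We show that (a) for $n$ implies (b) for $n$, and that the latter implies (a) for $n+1$.

Assume (a) for $n$. For a.e. $y$, all $\kappa_j(y)$ exist and the inequality in (a) holds at $u=\psi(y)$ simultaneously for all the functions $h_x$ with $x\ge0$ rational and $p(x+y)>0$. Fix such a $y$. Since $h_x\circ\psi_j=p(x+G_j^{-1}(\cdot))$, Remark 1, applied for all real $x\ge0$, shows that $p'<0$ on $J_y$. By (6),

$$R[p](z)-\kappa\frac{p(z)}{|p'(z)|}\ge1-\frac1n$$

for all $z\in J_y$ with $z-y$ rational, and hence for all $z\in J_y$ by continuity. Consequently,

$$\frac{F''}{-F'}=\frac{|p'|}{p}\Big(R[p]-1+\frac1n\Big)\ge\kappa\quad\text{on }J_y.$$

Thus $-F'-\kappa F$ is non-increasing. Its limit at the right end of $J_y$ is non-negative, because $F\to0$ there and $-F'>0$. This proves (b).

Now assume (b) for $n$. A copula of the form (7) with $n+1$ generators can be written as $C_\psi(u_0,D(\boldsymbol u))$. Let $h$ be admissible for it, and use the notation of Lemma 1. Take $y$ with $H(y)>0$ such that $H''(y)$ and all $\kappa_j(y)$ exist and (b) holds for $\varepsilon=1,\frac12,\frac13,\dots$ Almost every $y$ with $H(y)>0$ qualifies. Put

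$$k=\max(0,-\kappa),\qquad a=F(y)>0,\qquad b=-F'(y)>0.$$

By (b), $-F'(z)\le b+k(a-F(z))$ on $J_y$. Substitute $s=F(z)$ and apply Jensen's inequality for the density $(n+1)s^n/a^{n+1}$ on $(0,a)$, under which $a-s$ has mean $a/(n+2)$. This yields

$$H_\varepsilon(y)=\int_y^\infty F(z)^n\,dz\ge\int_0^a\frac{s^n\,ds}{b+k(a-s)}\ge\frac{a^{n+1}}{(n+1)\big(b+ka/(n+2)\big)}.$$

Since $H_\varepsilon'(y)=-a^n$ and $H_\varepsilon''(y)=nba^{n-1}$, it follows that

$$R[H_\varepsilon](y)+k\frac{H_\varepsilon(y)}{|H_\varepsilon'(y)|}=\frac{H_\varepsilon(y)(nb+ka)}{a^{n+1}}\ge\frac n{n+1}.\tag{8}$$

The number $k$ does not depend on $\varepsilon$. As $\varepsilon\to0$, we have $H_\varepsilon(y)\to H(y)$, $H_\varepsilon'(y)\to H'(y)<0$ and

$$H_\varepsilon''(y)=-\int_0^1\frac{H'(y+\varepsilon s)-H'(y)}{\varepsilon}\,\eta'(s)\,ds\to H''(y).$$

The left side of (8) therefore tends to $R[H](y)+kH(y)/|H'(y)|$. By (6), this limit is the largest of the $n+1$ numbers $R[h\circ\psi](y)$ and $R[h\circ\psi_j](G_j(y))$, $j=1,\dots,n$. This proves (a) for $n+1$. □

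**Lemma 3.** *Let $C_\psi(u_0,D(\boldsymbol u))$ be a copula with $D$ as in (7). For $0<y<c$, put*

$$f(y)=-\psi'(y),\qquad T(y)=\int_y^cf(z)^2\,dz,\qquad\alpha(y)=\frac{f(y)^2}{2T(y)}.$$

*(a) We have $\min_j\kappa_j\le\alpha/n$ a.e. If equality holds a.e., then $C_\psi$ is the independence copula.*

*(b) For every $j$ and $0<s<y<c$, we have $G_j'(s)/G_j'(y)\le\exp\big(\int_s^y(\kappa_j)_+\big)$.*

*Proof.* Note that $0<T(y)\le f(y)\psi(y)<\infty$. Take the identity for $h$ in Lemma 1. Then $p\to f$ pointwise on $(0,\infty)$ as $\varepsilon\to0$, because $f$ is right-continuous.

(a) Let $y$ be such that Lemma 2(b) holds for $\varepsilon=1,\frac12,\dots$ We may assume that $\kappa=\min_j\kappa_j(y)>0$. From $-F'\ge\kappa F$ we get $p(z)\le p(y)e^{-n\kappa(z-y)}$, and in the limit

$$f(z)\le f(y)e^{-n\kappa(z-y)},\qquad z\ge y.$$

Squaring and integrating gives $T(y)\le f(y)^2/(2n\kappa)$, as claimed. Equality forces $f$ to be exponential on $[y,\infty)$. If this happens for arbitrarily small $y$, then $\psi$ is exponential.

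(b) By Lemma 1 and Remark 1, $p\circ G_j^{-1}$ is convex with a negative derivative. Hence $M=\log(-p')-\log G_j'$ is non-increasing on $(0,c)$, and so $M(y)-M(s)\le\int_s^yM'$. Subtracting the smooth term $\log(-p')$ leaves $\log(G_j'(s)/G_j'(y))\le\int_s^y\kappa_j$. □

We can now state the main inequality.

**Theorem 1.** *Let $v$ be a fork of a HAC. Let $w_1,\dots,w_r\in{\Downarrow}(v)$ be distinct forks on one branch, numbered so that $m_{w_1}\le\dots\le m_{w_r}$, and put $n_k=\sum_{j\le k}(m_{w_j}-1)$. Then*

$$\sum_{j=1}^r\Delta(v,w_j)\le(1-\tau_v)\sum_{k=1}^r\frac1{2n_k-1}\le(1-\tau_v)\Big(1+\frac12\log r\Big).\tag{9}$$

*In particular, for every $w\in{\Downarrow}(v)$,*

$$\tau_v-\tau_w\le\Delta(v,w)\le\frac{1-\tau_v}{2m_w-3}.\tag{10}$$

*The last inequality is strict unless $C_{\psi_v}$ is the independence copula.*

*Proof.* Put $\psi=\psi_v$, define $G_j$ and $\kappa_j$ from $\psi_{w_j}$, and take $f,T,\alpha$ as in Lemma 3.

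Let $S\subseteq\{1,\dots,r\}$ be non-empty, and consider the path from $v$ to the lowest of the forks $w_j$, $j\in S$. Select leaves as follows:

- one leaf under a child of $v$ that is off the path;
- one leaf under each child of the lowest fork;
- for every other $j\in S$, one leaf under each of the $m_{w_j}-1$ children of $w_j$ that are off the path.

Here a leaf counts as lying under itself. By the associativity of ACs, the margin of the selected leaves is $C_\psi(u_0,D(\boldsymbol u))$, where $D$ has the form (7) and contains the generator $\psi_{w_j}$ repeated $m_{w_j}-1$ times for each $j\in S$. Lemma 3(a) gives

$$\min_{j\in S}\kappa_j\le\frac{\alpha}{\sum_{j\in S}(m_{w_j}-1)}\le\frac{\alpha}{n_{\#S}}\quad\text{a.e.}$$

So at almost every point, the $k$-th largest of the numbers $(\kappa_j)_+$ is at most $\alpha/n_k$. For $0<s<y<c$, put

$$x_j=\int_s^y(\kappa_j)_+,\qquad A=\int_s^y\alpha=\frac12\log\frac{T(s)}{T(y)}.$$

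Integration shows that $\sum_{j\in S}x_j\le\sum_{k\le\#S}A/n_k$ for every $S$. In other words, $(x_j)$ is weakly submajorized by $(A/n_k)$. Sums of an increasing convex function respect this order [12, Proposition 4.B.2], whence

$$\sum_{j=1}^r(e^{x_j}-1)\le\sum_{k=1}^r\Big[\Big(\frac{T(s)}{T(y)}\Big)^{1/(2n_k)}-1\Big].\tag{11}$$

Next, $G_j(y)=\int_0^yG_j'(s)\,ds$, so Lemma 3(b) gives

$$\Big(\frac{G_j(y)}{G_j'(y)}-y\Big)_+\le\int_0^y(e^{x_j}-1)\,ds.$$

Insert this into (4), sum over $j$, apply (11) and interchange the integrals. As $T'=-f^2$ a.e. and $T(y)\to0$ for $y\to c$, we obtain

$$\sum_{j=1}^r\Delta(v,w_j)\le4\sum_{k=1}^r\int_0^c\!\!\int_s^c\Big[\Big(\frac{T(s)}{T(y)}\Big)^{1/(2n_k)}-1\Big]f(y)^2\,dy\,ds=\sum_{k=1}^r\frac4{2n_k-1}\int_0^cT(s)\,ds.$$

By (4), $4\int_0^cT=1-\tau_v$. This proves the first inequality in (9). The second follows from $n_k\ge k$ and from $1/(2k-1)\le\int_{k-1}^kdx/(2x)$ for $k\ge2$. The case $r=1$ and (3) give (10).

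Finally, equality on the right of (10) requires equality in (11) for almost all $(s,y)$. Then $\kappa_1=\alpha/n_1$ a.e., and Lemma 3(a) shows that $C_{\psi_v}$ is the independence copula. □

**Theorem 2.** *Apply Algorithm 1 with $g=\max$ and any tie-breaking to the Kendall correlation matrix of any HAC.*

*(a) The clusters of the output are exactly the sets ${\downarrow}(v)$ with $v$ a record. Thus the output is the true tree with each lost fork contracted into the fork that absorbs it.*

*(b) If $w$ is absorbed by $v$, then*

$$\delta(v,w)\le\frac{2(1-\tau_v)}{2m_w-3}.$$

*(c) If $w_1,\dots,w_r$ are distinct lost forks on one branch, then*

$$\frac1r\sum_{j=1}^r\delta({\uparrow}(w_j),w_j)\le12\sqrt{\frac{2+\log r}{r}}.$$

*Hence, for each $\varepsilon>0$, the number of lost forks on a branch that are at distance at least $\varepsilon$ from their parents is bounded by a function of $\varepsilon$ alone.*

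*Proof.* (a) We use the classical description of single linkage [11]. Let $\Gamma_t$ be the graph on the leaves in which $i$ and $j$ are adjacent if $\tau_{ij}\ge t$. The values of successively created forks do not increase. Once all forks of value at least $t$ have been created, the current sets in the algorithm are the connected components of $\Gamma_t$. A cluster survives Step 5 exactly if it belongs to the root or its parent has a strictly smaller value. The output clusters are therefore the components with at least two elements of the graphs $\Gamma_t$, $t\in\mathbb R$.

If $\tau_v\ge t$, any two leaves under different children of $v$ are adjacent, so ${\downarrow}(v)$ is connected in $\Gamma_t$. Conversely, every edge of $\Gamma_t$ lies in such a set. The non-trivial components are thus the sets ${\downarrow}(v)$ for which $\tau_v\ge t$ and all ancestors of $v$ have tau less than $t$. Every such $v$ is a record, and every record $v$ occurs for $t=\tau_v$.

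(b) Since $\tau_w\le\tau_v$, (3) gives $\delta(v,w)\le2\Delta(v,w)$. Now apply (10).

(c) Let $v_j$ absorb $w_j$. Divide $[-1,1)$ into $\ell$ intervals of length $2/\ell$, and group the indices $j$ according to the interval containing $\tau_{v_j}$. In a group of size $r'$, let $v$ be the highest of the forks $v_j$.

For $j$ in this group, each fork $x\in\{w_j,{\uparrow}(w_j)\}$ equals $v$ or lies below it, and $\tau_x\le\tau_{v_j}\le\tau_v+2/\ell$. By (3), $\delta(v,x)\le2\Delta(v,x)+2/\ell$. The forks $w_j$ are distinct, and so are their parents. Apply (9) to each of these two families, using $1-\tau_v\le2$. The triangle inequality then bounds the sum of $\delta({\uparrow}(w_j),w_j)$ over the group by $4(2+\log r)+4r'/\ell$.

The sum over all groups is at most $4\ell(2+\log r)+4r/\ell$. Put $\xi=\sqrt{r/(2+\log r)}$ and $\ell=\lceil\xi\rceil$. Since $\xi>1/2$, we have $\xi\le\ell\le2\xi$, and the claim follows. □

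The *reduced structure* of a HAC is obtained by contracting every edge whose two forks carry the same bivariate AC. By associativity, this does not change the copula. The following corollary settles both open problems in [5, Section 5].

**Corollary 1.** *Let a HAC satisfy (5), as is the case under the s.n.c. Given its Kendall correlation matrix, Algorithm 1 returns its reduced structure for every aggregation function and every tie-breaking.*

*Proof.* By (3) and (5), $\tau_w-\tau_{{\uparrow}(w)}=\delta({\uparrow}(w),w)\ge0$. So a fork is lost exactly if it carries the same bivariate AC as its parent. Theorem 2(a) gives the claim for $g=\max$.

The ordering of the taus also gives $\tau_{ik}\ge\min(\tau_{ij},\tau_{jk})$ for all leaves. We claim that, for any $g$ and at every stage, $\tau_{ij}$ has a constant value $\tau_{AB}$ on $A\times B$ for any two current sets $A$ and $B$. This holds initially. Suppose that it holds when $A$ and $B$ are chosen, and let $E$ be a third current set. By the maximality of $\tau_{AB}$,

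$$\tau_{AE}\ge\min(\tau_{AB},\tau_{BE})=\tau_{BE},$$

and the reverse inequality follows by symmetry. This proves the claim. Thus $g$ is only evaluated at constant vectors, and every run with $g$ is also a run with the maximum. □

## 5 Attainable Kendall correlation matrices

We first show that the order $1/m$ in Theorem 2(b) is a limitation of the matrix itself.

**Proposition 1.** *For every $m\ge2$, there is a HAC $u_0\,C_\psi(u_1,\dots,u_m)$ whose Kendall correlation matrix is the identity and whose root $v$ and inner fork $w$ satisfy*

$$\delta(v,w)\ge\frac2{e^2(m-1)}.$$

*Proof.* Put $q=m-1$, $a=1-1/(2q)$ and $\psi(t)=(1-t^a)_+^q$. By induction, for $1\le k\le q$ and $0<t<1$, the function $(-1)^k\psi^{(k)}(t)$ is a non-negative combination of the non-increasing functions $(1-t^a)^{q-l}t^{al-k}$, $1\le l\le k$. For $k<q$, these vanish at $t=1$. Hence $\psi$ is $m$-monotone.

By (2), $K_w(u)=u+(q-\frac12)(u^{1-1/q}-u)$ and $K_v(u)=u-u\log u$. Therefore

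$$\int_0^x(K_w-K_v)\,du=\frac{x^2}2\big(q(x^{-1/q}-1)+\log x\big).$$

This vanishes at $x=1$, so $\tau_w=\tau_v=0$. At $x=1/e$, it is at least $1/(4e^2q)$. Splitting the integral that defines $\delta$ at $1/e$ gives the bound. □

This HAC, all its permutations and the independence copula have the same Kendall correlation matrix. No method based on that matrix can identify the cluster of $w$.

Next we show that the constant in (10) is sharp for every $m_w$ and every $\tau_v\in[0,1)$. A structure is *two-level* if all its non-root forks are children of the root. These forks are called *sectors*.

**Theorem 3.** *Consider a two-level structure with sectors of sizes $m_1,\dots,m_k\ge2$, possibly with further leaves attached to the root. Let $0\le\tau_0<1$ and $\tau_1,\dots,\tau_k<1$. If $\tau_0>0$, a HAC with this structure, root tau $\tau_0$ and sector taus $\tau_j$ exists if and only if*

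$$1-\tau_j<\frac{2m_j-2}{2m_j-3}\,(1-\tau_0),\qquad j=1,\dots,k.\tag{12}$$

*If $\tau_0=0$, the same holds with $\le$ in place of $<$ in (12).*

*Proof.* Necessity follows from Theorem 1. For sufficiency, let $D$ be the copula under which the sectors and the remaining leaves are independent and sector $j$ has the Clayton generator $\chi_{\theta_j}$, where $\theta_j\ge-1/(m_j-1)$. Its sector taus range over $[-1/(2m_j-3),1)$. This settles the case $\tau_0=0$.

For $\tau_0>0$, we use the known distortion of a copula by a probability generating function; see [15]. Let $N$ be a positive integer-valued random variable with generating function $P$. The componentwise maximum of $N$ independent observations from $D$ has distribution function $P\circ D$. Its copula is the HAC with root generator $P(e^{-t})$ and sector generators $P\circ\chi_{\theta_j}$.

For an integer $L\ge2$, let $N=1$ with probability $\gamma$, and otherwise let $N$ be uniform on $\{L,L^2,\dots,L^L\}$. Take two independent copies of the maximum, with counts $N$ and $N'$. Fix two coordinates, and denote their tau by $\tau$ for the maximum and by $\tau^D$ under $D$. Their probability of discordance is $(1-\tau)/2$. There are three cases.

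- Given $N=N'=1$, the probability of discordance is $(1-\tau^D)/2$.
- Given unequal counts, a fixed coordinate is larger in the copy with the smaller count with probability $\min(N,N')/(N+N')\le1/L$. Discordance thus has probability at most $2/L$.
- The event $N=N'>1$ has probability at most $1/L$.

It follows that

$$|1-\tau-\gamma^2(1-\tau^D)|\le6/L.\tag{13}$$

The root tau is continuous in $\gamma$ and does not depend on the $\theta_j$. It is zero for $\gamma=1$ and at least $1-6/L$ for $\gamma=0$. For large $L$, it therefore equals $\tau_0$ at some $\gamma_L$, and $\gamma_L^2\to1-\tau_0$ by (13).

Take $\gamma=\gamma_L$ and $\theta_j=-1/(m_j-1)$. By (12) and (13), we can fix $L$ so large that the tau of sector $j$ is less than $\tau_j$ for every $j$. As $\theta_j$ increases to infinity, the bivariate copula of the sector moves continuously in the uniform norm towards $\min(u_1,u_2)$. Kendall's tau is continuous in this norm, so it takes the value $\tau_j$. □

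Under the s.n.c., the root generator is $d$-monotone, and so all taus are at least $-1/(2d-3)$. Unlike the ordering of the taus, this property does not survive even approximately.

**Theorem 4.** *Let $\tau_0,\tau_1\in[-1,1]$. The following statements are equivalent.*

*(i) For every $m\ge2$, there is a HAC $C_{\psi_0}(C_{\psi_1}(u_1,\dots,u_m),C_{\psi_2}(u_{m+1},\dots,u_{2m}))$ with $\tau(\psi_0)=\tau_0$ and $\tau(\psi_1)=\tau(\psi_2)=\tau_1$.*

*(ii) $|\tau_0|\le\tau_1<1$.*

*The generators can be chosen independently of $m$.*

*Proof.* A Kendall correlation matrix is the covariance matrix of the signs of $U_i-U_i'$, where $\boldsymbol U'$ is an independent copy of $\boldsymbol U$. Evaluating it at the vectors that equal $1$ on one sector and $\pm1$ on the other gives $1+(m-1)\tau_1\ge m|\tau_0|$. Letting $m\to\infty$ shows that (i) implies (ii).

Assume (ii). If $\tau_0\ge0$, nested Gumbel copulas give (i) [10, 13]. So let $\tau_0<0$. Put

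$$\Phi(x)=\int_{-\infty}^\infty e^{-x\cosh z}\,dz,\qquad x>0,$$

which is twice the modified Bessel function of the second kind of order zero. For $\theta>0$, let $Z$ have the density $e^{-\theta\cosh z}/\Phi(\theta)$, and define the countermonotone frailties $V_1=\theta e^Z/2$ and $V_2=\theta e^{-Z}/2$. Shifting the variable of integration gives

$$\mathbb E\,e^{-sV_1-tV_2}=\frac{\Phi\big(\theta\sqrt{(1+s)(1+t)}\big)}{\Phi(\theta)}=\psi_0\big(\log(1+s)+\log(1+t)\big),\qquad\psi_0(y)=\frac{\Phi(\theta e^{y/2})}{\Phi(\theta)}.$$

Put $\psi_1(t)=\psi_2(t)=\psi_0(\log(1+t))$, a member of the generalized inverse Gaussian family of [8]. The joint Laplace transform above is then $C_{\psi_0}(\psi_1(s),\psi_2(t))$.

Let $E_1,\dots,E_{2m}$ be independent standard exponential variables, independent of $Z$, and set $U_i=\psi_j(E_i/V_j)$ for $i$ in sector $j$. Conditioning on $Z$ shows that $\mathbb P(\boldsymbol U\le\boldsymbol u)$ is this Laplace transform at

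$$s=\sum_{i\le m}\psi_1^{-1}(u_i),\qquad t=\sum_{i>m}\psi_2^{-1}(u_i).$$

Hence the function in (i) is a copula.

Given $Z$ and its independent copy $Z'$, the signs of $U_i-U_i'$ are independent with means $(V_j-V_j')/(V_j+V_j')$. These means equal $\tanh((Z-Z')/2)$ in the first sector and its negative in the second. Therefore

$$\tau(\psi_1)=-\tau(\psi_0)=\mathbb E\tanh^2\frac{Z-Z'}2.$$

This expectation is continuous in $\theta$. It tends to zero as $\theta\to\infty$, since $Z\to0$ in probability. It tends to one as $\theta\to0$, since the density of $Z$ then tends to zero uniformly. Choose $\theta$ so that it equals $|\tau_0|$. This settles the case $\tau_1=|\tau_0|$.

For $\tau_1>|\tau_0|$, use the outer power transformation. Replace $V_j$ by $V_j^{1/a}S_j$, where $0<a<1$ and $S_1,S_2$ are further independent variables with Laplace transform $e^{-t^a}$. The same construction gives a HAC with the same root generator and the sector generators $\psi_j(t^a)$. By (2), their tau is $1-a(1-|\tau_0|)$, which equals $\tau_1$ for a suitable $a$. □

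The proof of necessity uses only positive semi-definiteness. Apart from $\tau_1=1$, HACs thus attain every pair $(\tau_0,\tau_1)$ that arbitrary copulas can attain for all $m$.

## 6 Discussion

Under the s.n.c., the aggregation function has no effect on the output. For general HACs, it matters even when the exact matrix is known. By Theorem 3, there are HACs $C_{\psi_0}(u_1,C_{\psi_1}(u_2,u_3))$ with $\tau(\psi_0)>\tau(\psi_1)>0$. Algorithm 1 first joins the leaf $1$ with one of the other two. With average or complete linkage, the next value is strictly smaller, so this false cluster survives collapsing. Single linkage never returns a false cluster.

This guarantee extends to estimated matrices by the usual stability argument for single linkage. Suppose that all entries are estimated with error at most $\varepsilon$. Run Steps 1–4 with $g=\max$, and keep the root and the forks whose value exceeds that of their parent by more than $2\varepsilon$. A retained cluster of value $t$ is a component of the true graph $\Gamma_{t-\varepsilon}$, so it is a true cluster. Conversely, suppose that $\tau_w$ exceeds the taus of all ancestors of $w$ by more than $4\varepsilon$. Then ${\downarrow}(w)$ is connected by estimated taus of at least $\tau_w-\varepsilon$, while all estimated taus leaving it are below $\tau_w-3\varepsilon$, so it is retained. For sample taus from $n$ independent observations, the assumed error bound holds with probability at least $1-d^2\exp(-\lfloor n/2\rfloor\varepsilon^2/2)$ by Hoeffding's inequality for U-statistics [6].

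Two limitations should be noted. First, for $m=2$, the bound (1) is the triangle inequality for discordance probabilities, which holds for every copula. Theorem 3 shows that its constant cannot be improved for HACs. For binary structures, the substance of our results therefore lies in (9) and Theorem 2(c). Second, Proposition 1 expresses optimality in the worst case only. If adjacent forks have different taus, in whichever order, the pattern of equal entries in the exact matrix still determines the tree [1], although Algorithm 1 does not use this information.

Two questions remain open. We do not know whether the logarithm in (9) is necessary. The attainable region for negative root taus is determined here only in the setting of Theorem 4.

## 7 Conclusion

The requirement that a nested Archimedean function be a copula already forces its Kendall distributions to be nearly ordered, with the sharp constant $1/(2m-3)$ for a fork with $m$ children and an at most logarithmic total deficit along a branch. Single-linkage tau-clustering of the exact matrix returns a contraction of the structure of every HAC, and this ordering bounds what the contraction loses. Under the sufficient nesting condition, the recovery is exact, including ties and non-binary forks. Without that condition, HACs with two arbitrarily large sectors can have strong negative dependence between the sectors.
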